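# Block Descent on the Boolean Hypercube: Optimal Convergence for the Hamming-Ball Min-Max Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamming-SAM trains binary networks by seeking weights whose worst loss over a $k$-bit Hamming ball is small. For a loss in $[0,B]$ with pairwise bit interactions at most $h$, Tran (2026) proved that its descent with threshold $\eta>kh$ stops within $B/(\eta-kh)$ steps. That theorem tracks the empirical loss rather than the min-max objective. Under the same assumptions, we show that flipping an adaptively sized block of bits stops within
$$\min\Big\{\frac{B}{\eta-kh},\ 1+\frac{8Bh}{(\eta-kh)^2}\Big\}$$
steps, at an $\eta$-stationary point of the min-max objective itself. For $k\ge3$ and $B$ at least a constant multiple of $k^2h$, this rate is optimal up to constants among all randomized algorithms. The threshold $kh$ is exact: at or below it, no bound independent of the dimension is possible. We also remove the higher-order residual from the top-$k$ ascent guarantee and determine the cost of improving that guarantee further.

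## 1 Introduction

Sharpness-Aware Minimization (SAM) [2] replaces the training loss by its maximum over a neighborhood of the weights. For binary weights $w\in\{-1,+1\}^n$, Tran [1] takes the neighborhood to be the Hamming ball $\mathcal B_k(w)$. Writing $L$ for the empirical loss, the objective is
$$L_{\rm adv}(w)=\max_{w'\in\mathcal B_k(w)}L(w').$$
Let $w^{(i)}$ and $w^{(ij)}$ denote $w$ with the indicated bits flipped. The Boolean Variation and the interaction Hessian are
$$\mathrm{BV}_i(w)=L(w^{(i)})-L(w),\qquad H_{ij}(w)=L(w^{(ij)})-L(w^{(i)})-L(w^{(j)})+L(w).$$

A Hamming-SAM step first forms a probe $\hat w$ by flipping the set $\mathcal I$ of at most $k$ bits with the largest positive variations. It then finds the bit $i\notin\mathcal I$ minimizing $\mathrm{BV}_i(\hat w)$, and flips it in $w$ if that value is below $-\eta$. Suppose that $0\le L\le B$ and $|H_{ij}|\le h$ everywhere. The convergence theorem [1, Thm. 5.8] states that for $\eta>kh$ there are at most $B/(\eta-kh)$ accepted steps.

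This leaves three questions. Can one certify stationarity of $L_{\rm adv}$? Is the rate the best possible? Does the threshold $kh$ come from the algorithm or from the problem?

**Contributions.** We answer all three.

1. A block descent improves the step bound by a factor of order $(\eta-kh)/h$ and returns an $\eta$-stationary point of $L_{\rm adv}$ (Theorem 5.2).
2. A matching lower bound holds for every randomized algorithm (Theorem 5.5).
3. Dimension-free convergence is possible exactly for tolerances $\varepsilon>kh$. For $\varepsilon<kh$ and large $B$, the cost is $n^{k-\sqrt{\varepsilon/h}+O(1)}$ oracle calls (Theorems 5.5 and 5.6).
4. The top-$k$ ascent has additive error at most $k(k-1)h$, with no residual term, and any smaller worst-case error costs $\Omega(n)$ oracle calls (Theorem 5.1).

## 2 Related Work

**Sharpness-aware binary training.** The objective, the assumptions and the telescoping bounds that we use come from [1], the only earlier analysis of this problem known to us. It also proves a decrease inequality for simultaneous flips [1, Prop. 5.11], without deriving a faster rate from it. Our block rule adds the property that a small block certifies stationarity.

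**Local search.** The query complexity of exact local minima on the hypercube goes back to Aldous [3]; see [4] for recent results and references. Those bounds concern unrestricted functions. In game-theoretic terms, bounded interactions make $L$ the potential of a Lipschitz game [5].

**Continuous stationarity.** Our rate is a discrete counterpart of the $\varepsilon^{-2}$ rate of gradient descent, which Carmon et al. [6] proved optimal. We borrow their idea of a chain that must be discovered in order. Their random rotations are unavailable on the cube, so we hide signs, as in [7], in a smoothed relative of the LeadingOnes function [8]. Lower bounds for continuous min-max problems [9, 10] concern other domains and solution concepts.

**Set-function maximization.** Nemhauser and Wolsey [11] showed that partial enumeration followed by greedy completion is query-optimal for monotone submodular maximization. Theorem 5.1 follows this pattern for additive error, and uses the standard device of a hidden set. To respect the exact bound $h$ we average over scales. This is a discrete form of the classical fact that pure second derivatives do not control mixed ones in the supremum norm [12].

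## 3 Two Limits of the Single-Bit Guarantee

Single-bit descent is slow even when there are no interactions.

**Proposition 3.1 (Slow Descent).** *Let $n=\lfloor B/(2\eta)\rfloor$ and $L(w)=2\eta\,|\{i:w_i=+1\}|$. From the all-ones point, Hamming-SAM takes $n$ steps.*

Moreover, minimizing $L$ need not make $L_{\rm adv}$ stationary.

**Proposition 3.2 (Stationarity Mismatch).** *There is a loss with $|H_{ij}|\le h$ and a global minimizer $w$ of $L$ such that $L_{\rm adv}(w^{(i)})=L_{\rm adv}(w)-kh$ for some $i$.*

Both proofs are in Appendix A.

## 4 Block Descent: Formulation and Algorithm

### 4.1 Solutions and Passes

Fix $h>0$. Let $\mathcal F_n(B,h)$ be the class of losses $L:\{-1,+1\}^n\to[0,B]$ with $|H_{ij}(w)|\le h$ for all $w$ and $i\ne j$. A *pass* at $w$ returns $L(w)$ and all $n$ variations $\mathrm{BV}_i(w)$. This models one exact forward and backward pass. A point $w$ is *$\varepsilon$-stationary* for a function $F$ if $F(w^{(i)})\ge F(w)-\varepsilon$ for every $i$.

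**Definition 4.1 ($\varepsilon$-Solution).** Given a starting point $w^0$, an *$\varepsilon$-solution* is a point $w$ that is $\varepsilon$-stationary for $L_{\rm adv}$ and satisfies $L(w)\le L_{\rm adv}(w^0)+\varepsilon$.

Some condition on the value is needed, because every global *maximizer* of $L$ is stationary for $L_{\rm adv}$. Ours is weak: it holds whenever $w$ is no worse than $w^0$ in either $L$ or $L_{\rm adv}$.

Let $Q_n(\varepsilon)$ be the least number of passes with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$, for every $L\in\mathcal F_n(B,h)$ and every $w^0$. Algorithms know all parameters and may query anywhere. Put $Q(\varepsilon)=\sup_nQ_n(\varepsilon)$.

### 4.2 The Algorithm

> **Algorithm 1: Block Descent**
>
> **Input:** starting point $w=w^0$, interaction bound $h$, threshold $\delta>0$.
>
> 1. Compute the signal $g_i=\mathrm{BV}_i(w)$ for all $i$ in one pass.
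> 2. If $\min_i g_i\ge-\delta$, return $w$.
> 3. Sort the signal as $g_{(1)}\le\dots\le g_{(n)}$. Let $p$ be the largest index with $g_{(p)}+(p-1)h<0$.
> 4. Flip the first $p$ bits in this order and go to line 1.

The block contains each bit whose flip is certain to help after all the earlier flips in the block. On the loss of Proposition 3.1 it has about $2\eta/h$ bits.

## 5 Theoretical Analysis

### 5.1 Optimal Guarantee for the Ascent Step

The top-$k$ guarantee [1, Thm. 5.4] has error $k(k-1)h+2R_{\max}$, where $R_{\max}$ bounds the contribution of interactions of order at least three. The second term can be dropped, and the first is optimal.

**Theorem 5.1 (Ascent Trade-Off).** *Consider finding $\hat w\in\mathcal B_k(w)$ with $L(\hat w)\ge L_{\rm adv}(w)-E$.*

1. *For $1\le r\le k$, error $E=r(r-1)h$ is achievable with $\sum_{j\le k-r}\binom nj$ passes. For $r=k$ the algorithm is the top-$k$ rule.*
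2. *Fix $1\le r<k$ and $E<r(r+1)h$, and let $B/h$ be large enough in terms of $k$ and $E/h$. Every algorithm with success probability at least $2/3$ needs $\Omega(n^{k-r})$ passes as $n\to\infty$.*

The two parts are proved in Appendices B and E.

### 5.2 Convergence Analysis

**Theorem 5.2 (Min-Max Convergence of Block Descent).** *Let $L\in\mathcal F_n(B,h)$ and $\eta>kh$. Run Algorithm 1 with $\delta=\eta-kh$. Every step lowers $L$ by more than $\eta-kh$, and the number of steps is at most*
$$\min\Big\{\Big\lfloor\frac B{\eta-kh}\Big\rfloor,\ 1+\frac{8Bh}{(\eta-kh)^2}\Big\}.$$
*The returned point is $\delta$-stationary for $L$ and is an $\eta$-solution. Hamming-SAM with threshold $\eta$ accepts no flip there.*

The hypotheses are those of [1, Thm. 5.8], the step bound is never larger, and a step uses one pass instead of two. At $\eta=2kh$, the bound $B/(kh)$ becomes $1+8B/(k^2h)$.

The proof, in Appendix B, rests on a dichotomy. A block of $p$ flips lowers the loss by order $p^2h$ and ends at a $2ph$-stationary point. Thus a large block makes rapid progress, and a small block ends the run. The argument tolerates an inexact signal.

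**Proposition 5.3 (Inexact Signals).** *Suppose Algorithm 1 uses signals with $\mathrm{BV}_i(w)\le g_i\le\mathrm{BV}_i(w)+\xi$. Then every step lowers $L$ by more than $\delta$, and the output is a $(\delta+\xi+kh)$-solution. If $\xi<\delta$, there are at most $1+8Bh/(\delta-\xi)^2$ steps.*

*Remark 5.4 (Keeping the adversarial probe).* Take $g_i=\mathrm{BV}_i(\hat w)+kh$ for $i\notin\mathcal I$, and $g_i=\mathrm{BV}_i(w)$ for $i\in\mathcal I$. By (1) below, this signal has $\xi=2kh$. With $\delta=\eta-kh$, the stopping test and the first bit of each block are exactly those of Hamming-SAM. For $\eta>3kh$, this SAM-style variant stops within $1+8Bh/(\eta-3kh)^2$ steps. Since the stopping tests agree, unmodified Hamming-SAM with $\eta>kh$ returns an $(\eta+2kh)$-solution.

### 5.3 Optimality of the Rate and the Threshold

**Theorem 5.5 (Dimension-Free Complexity).** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge3$ and $B\ge Ck^2h$.*

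1. *If $\varepsilon=kh+\delta$ with $\delta>0$, then*
$$c\,\frac{Bh}{\delta(\delta+h)}-2\ \le\ Q(\varepsilon)\ \le\ 9\,\frac{Bh}{\delta(\delta+h)}+2 .$$
2. *If $0\le\varepsilon\le kh$, then $Q(\varepsilon)=\infty$.*

Below the threshold, the cost is close to that of enumerating the Hamming ball.

**Theorem 5.6 (Complexity Below the Threshold).** *Fix $B$, $h$, integers $1\le r<k$, and $0<\varepsilon<kh$. Let $n\to\infty$.*

1. *If $\varepsilon>r(r-1)h$, then $Q_n(\varepsilon)=O(n^{k-r+1})$.*
2. *If $\varepsilon<r(r+1)h$ and $B/h$ is large enough in terms of $k$ and $\varepsilon/h$, then $Q_n(\varepsilon)=\Omega(n^{k-r})$. When $\varepsilon<r(r+1)h/2$, it suffices that $B\ge Ck^2h$.*

For large $B$, the exponent of $n$ is therefore $k-\sqrt{\varepsilon/h}+O(1)$ below the threshold and zero above it.

The lower bounds combine two constructions. Appendix C builds a loss whose only approximately stationary point takes many passes to find. Appendix D shows that $L_{\rm adv}$ can be raised by $kh$ on an arbitrary set of candidate points, in a way that few passes cannot detect. We take this set to be a random parity class. A flip that gains more than $\delta$ in the first construction then gains more than $\delta+kh$ in $L_{\rm adv}$ with probability one half. Appendix E completes the proofs.

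## 6 Conclusion

Under a bounded interaction Hessian, the Hamming-ball objective admits dimension-free local optimization exactly above tolerance $kh$. In that range, block descent is optimal up to constants. The same interaction bound determines the optimal accuracy of the ascent step.

# Appendix

Write $w\oplus S$ for $w$ with the bits in $S$ flipped. We sometimes identify a group of bits with the set $x$ of its $+1$ positions. The value $|H_{ij}|$ is the same at all four corners of an $(i,j)$-square, so we may compute it at any one of them.

## A Proofs for the Limits of the Single-Bit Guarantee

*Proof of Proposition 3.1.* A bit has variation $-2\eta$ when it equals $+1$, and variation $2\eta$ otherwise. Each step therefore flips one $+1$ bit, until none remains. ∎

*Proof of Proposition 3.2.* For $x\subseteq[k]$ and one further bit $y$, let $L(x,y)=h|x|(k+\mathbf 1[y=+1])$. Its interactions are at most $h$, and $(\emptyset,+1)$ is a global minimizer. We have $L_{\rm adv}(\emptyset,+1)=k(k+1)h$, whereas
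$$L_{\rm adv}(\emptyset,-1)=\max\{k^2,(k-1)(k+1)\}h=k^2h.\qquad∎$$

## B Details of the Upper Bounds

Flipping $j\ne i$ changes $\mathrm{BV}_i$ by $H_{ij}$. Telescoping once, and then a second time, gives
$$|\mathrm{BV}_i(w\oplus S)-\mathrm{BV}_i(w)|\le|S|h\qquad(i\notin S),\tag{1}$$
$$\Big|L(w\oplus S)-L(w)-\sum_{i\in S}\mathrm{BV}_i(w)\Big|\le\binom{|S|}2h.\tag{2}$$

**Lemma B.1 (Transfer of Stationarity).** *A $\delta$-stationary point of $L$ is $(\delta+kh)$-stationary for $L_{\rm adv}$.*

*Proof.* Let $w\oplus S$ attain $L_{\rm adv}(w)$, with $|S|\le k$. If $i\in S$, this point also lies in $\mathcal B_k(w^{(i)})$. If $i\notin S$, then $(w\oplus S)^{(i)}\in\mathcal B_k(w^{(i)})$, and by (1) its loss is at least $L_{\rm adv}(w)-\delta-kh$. ∎

*Proof of Proposition 5.3.* Consider a step from $w$ to $w^+$ that flips $p$ bits. We have $-g_{(1)}>\delta$, and $-g_{(l)}>(p-1)h$ for all $l\le p$. By (2),
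$$L(w)-L(w^+)\ \ge\ \sum_{l=1}^p\big(-g_{(l)}-(l-1)h\big)\ >\ \delta+\frac{(p-1)(p-2)}2h.\tag{3}$$

If bit $i$ was not flipped, then $g_i\ge-ph$ by maximality of $p$. Hence (1) gives $\mathrm{BV}_i(w^+)\ge-2ph-\xi$. If bit $i$ was flipped, then
$$\mathrm{BV}_i(w^+)=-\mathrm{BV}_i\big((w^+)^{(i)}\big)\ge-g_i-(p-1)h>0.$$
So every entry of the next signal is at least $-2ph-\xi$.

Suppose $\delta'=\delta-\xi>0$. Every step except the last then has $p>\delta'/(2h)$. If $\delta'\le8h$, the decrease exceeds $\delta\ge\delta'^2/(8h)$. If $\delta'>8h$, then by (3) it exceeds
$$\delta'+\frac h2\Big(\frac{\delta'}{2h}-1\Big)\Big(\frac{\delta'}{2h}-2\Big)=\frac{\delta'^2}{8h}+\frac{\delta'}4+h.$$
Since $L\in[0,B]$, the step bound follows.

The output is $(\delta+\xi)$-stationary for $L$ and has loss at most $L(w^0)$. Lemma B.1 finishes the proof. ∎

*Proof of Theorem 5.2.* Apply Proposition 5.3 with $\xi=0$. At the output, (1) gives $\mathrm{BV}_i(\hat w)\ge-\delta-kh=-\eta$ for all $i\notin\mathcal I$, so Hamming-SAM accepts no flip. ∎

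*Proof of Theorem 5.1(1).* Define
$$\widetilde L(w)=\max_{v\in\mathcal B_{k-r}(w)}\ \max_{|S|\le r}\Big[L(v)+\sum_{i\in S}\mathrm{BV}_i(v)\Big].$$
One pass at each $v$ computes it, with $S$ chosen by the top-$r$ rule. The points $v\oplus S$ range over exactly $\mathcal B_k(w)$. By (2),
$$|\widetilde L(w)-L_{\rm adv}(w)|\le\tbinom r2h.\tag{4}$$
For a maximizing pair, a second use of (2) gives $L(v\oplus S)\ge L_{\rm adv}(w)-r(r-1)h$. ∎

*Proof of Theorem 5.6(1).* Put $\tau=\varepsilon-r(r-1)h>0$. Move to a neighbor as long as this lowers $\widetilde L$ by more than $\tau$. Each round needs only the passes in $\mathcal B_{k-r+1}(w)$. Since $0\le\widetilde L\le B+\varepsilon$, there are at most $1+(B+\varepsilon)/\tau$ rounds. By (4), the final point is $\varepsilon$-stationary for $L_{\rm adv}$, and
$$L(w)\le\widetilde L(w)\le\widetilde L(w^0)\le L_{\rm adv}(w^0)+\varepsilon.\qquad∎$$

## C A Hard Chain on the Hypercube

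**Lemma C.1 (Hidden Chain).** *Let $\delta>0$, let $m\ge1$ and $s\ge72$ be integers, and put $M=ms$. There are functions $G_a:\{-1,+1\}^M\to[0,6\delta sm]$, indexed by $a\in\{-1,+1\}^M$, with the following properties.*

1. *In absolute value, variations are at most $27\delta$ and interactions are at most $243\delta/s$.*
2. *At every $y\ne a$, some flip lowers $G_a$ by more than $\delta$.*
3. *For uniform $a$, an algorithm making at most $m/2-1$ passes outputs $a$ with probability at most $3^{-m}$.*

*Proof.* Split the bits into $m$ blocks of size $s$. Let $u_t$ be the fraction of block $t$ on which $y$ agrees with $a$, and put $u_0=1$. Let $\rho(v)=v-1+e^{-v}$ for $v\ge0$, and $\rho(v)=0$ otherwise. This function is convex, nondecreasing and $C^1$, and $v-1\le\rho(v)\le v_+$. Define
$$z_t=8u_{t-1}+u_t-7,\qquad V_{m+1}=0,\qquad V_t=\rho(z_t+V_{t+1}),\qquad G_a=3\delta s\,(2m-V_1).$$
This is a smoothed form of Lindley's recursion for the largest partial sum. By induction,
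$$0\le V_t\le\max\Big\{0,\ \max_{\tau\ge t}\,(z_t+\dots+z_\tau)\Big\}.\tag{5}$$
Since $z_t\le2$, the range of $G_a$ is as stated.

**Part 1.** View $V_1$ as a function of $z\in\mathbb R^m$. It is convex. With $v_t=z_t+V_{t+1}$, its partial derivatives are
$$\frac{\partial V_1}{\partial z_j}=\Pi_j:=\prod_{t\le j}\rho'(v_t)\in[0,1],\qquad \Pi_0=1.$$
Similarly, $\partial v_t/\partial z_l\in[0,1]$. The function $\rho'$ is Lipschitz, and its right derivative lies in $[0,1-\rho']$. So $\Pi_j$ is Lipschitz, and its right derivative in any $z_l$ lies between $0$ and
$$\sum_{t\le j}\Pi_{t-1}\big(1-\rho'(v_t)\big)=1-\Pi_j\le1.$$
Thus $\nabla V_1$ is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$. The vector $z$ is affine in $y$, and one flip moves it by at most $9/s$ in $\ell_1$. First and second differences of $V_1$ are therefore at most $9/s$ and $81/s^2$.

**Part 2.** Let $j$ be the first block containing a wrong bit. Then $z_j\ge1$, and $z_t=2$ for $t<j$. It follows that $v_t\ge1+j-t$ for $t\le j$, and
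$$\Pi_j\ge\prod_{l\ge1}(1-e^{-l})\ge1-\frac1{e-1}>\frac13.$$
Correcting the wrong bit raises $z_j$ by $1/s$ and lowers no coordinate of $z$. By convexity and monotonicity, $V_1$ increases by more than $1/(3s)$.

**Part 3.** Fix the algorithm's randomness and count its output as a last query. There are then at most $m/2$ queries. Put $\tau_0=0$. While $\tau_{j-1}<m$, let $\tau_j$ be the largest maximizer of $\sum_{t\le\tau}(z_t+1)$ over $\tau\in\{\tau_{j-1}+1,\dots,m\}$, evaluated at the $j$-th query. At that query,
$$\sum_{t=\tau_{j-1}+2}^{\tau_j}(z_t+1)\ge0.\tag{6}$$

Every nonempty partial sum of $z$ starting at $\tau_j+1$ is below $-1$. As $9/s\le1$, these sums remain negative at all neighbors of the query. By (5), $V_{\tau_j+1}=0$ at the query and at its neighbors. The answer is therefore that of the recursion truncated at $\tau_j$, which involves only the first $\tau_j$ blocks of $a$.

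At $y=a$ all $z_t$ equal $2$. So if the output is $a$, some sequence $0=\tau_0<\dots<\tau_\nu=m$ with $\nu\le m/2$ occurs. There are at most $2^m$ such sequences.

Fix one of them. Consider the auxiliary run that answers query $j$ by the recursion truncated at this fixed $\tau_j$. If the sequence occurs, the true and auxiliary runs agree through query $\nu$, so (6) holds in the auxiliary run for every $j\le\nu$.

In the auxiliary run, query $j$ and all earlier events (6) are determined by the first $\tau_{j-1}$ blocks of $a$. Condition on these blocks and put $d=\tau_j-\tau_{j-1}-1$. If $d\ge1$, the sum in (6) is an affine function of independent uniform bits. Its mean is $-3d/2$, and the squared ranges of its independent terms total $(64+81(d-1)+1)/s\le81d/s$. Hoeffding's inequality bounds the conditional probability of (6) by $e^{-ds/18}$. This bound is trivial when $d=0$.

The values of $d$ sum to $m-\nu\ge m/2$. Hence the success probability is at most $2^me^{-sm/36}\le3^{-m}$. ∎

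## D Masking the Adversarial Loss

In this appendix $h=1$. Points are pairs $(x,y)$ with $y\in\{-1,+1\}^M$ and $x\subseteq U$. The set $U$ is a disjoint union of groups $U_v$ of size $N$, one for each $v\in\{-1,+1\}^M$.

**Lemma D.1 (Masking).** *For each $\theta\in(0,1/2]$ there is a constant $C_\theta$ with the following property. Let $1\le r<k$, $0<\mu\le(1-\theta)r(r+1)$ and $\varepsilon\ge0$. Let $G:\{-1,+1\}^M\to[0,B/100]$ have interactions at most $1/2$ and variations at most $\lambda$ in absolute value. Suppose*
$$N\ge\sqrt B\ge C_\theta(k+\lambda+\varepsilon).$$
*For every $\mathcal A\subseteq\{-1,+1\}^M$ and every family $K=(K_v)_{v\in\mathcal A}$ of $k$-sets $K_v\subseteq U_v$, there is a loss $L^K\in\mathcal F_{M+2^MN}(B,1)$ satisfying (a)–(d) below. We write $L^\emptyset$ for the loss with $\mathcal A=\emptyset$.*

*(a) If $\mu\le k$, or if $\mathcal A$ is empty or the whole cube, then*
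$$L^K_{\rm adv}(\emptyset,y)=\gamma+G(y)+\mu\mathbf 1[y\in\mathcal A],$$
*where $\gamma$ does not depend on $y$, $\mathcal A$ or $K$.*

*(b) From any starting point $(\emptyset,y^0)$, every $\varepsilon$-solution has $x=\emptyset$.*

*(c) The function $L^\emptyset(x,y)-G(y)$ does not depend on $G$.*

*(d) Let the $K_v$ be uniformly random. At any fixed point, the passes of $L^K$ and $L^\emptyset$ differ with probability at most $q=\binom kr(C_\theta k/N)^{k-r}$.*

*Proof.* Constants in $O(\cdot)$ are absolute. Put $\ell=|x|$, $\ell_v=|x\cap U_v|$, $\kappa=1-\theta$ and $D=\sqrt B$. Let $d_v$ be the Hamming distance from $y$ to $v$.

We use $J$ scales $R\in\{4k,8k,\dots,\Lambda\}$, where $\Lambda=2^{J+1}k$. The integer $J$ is chosen in Step 4 and depends only on $\theta$. We take $C_\theta=100\cdot2^{J+1}$, so that $D\ge100(\Lambda+\lambda+\varepsilon)$.

**Step 1: coupling $x$ to $y$.** Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[3,\infty)$ and $t|\chi'(t)|\le1$. It exists because $\log3>1$. Put $P_R(d)=(1-d)\chi(d/R)$. For integers $d\ge0$,
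$$P_R(0)=1,\qquad P_R(d)\le0\ \ (d\ge1),\qquad|P_R(d)|\le3R,\qquad|P_R(d+1)-P_R(d)|\le1.$$
The last bound holds because $P_R(1)=0$ and, on $[1,\infty)$, $P_R'$ is a difference of two numbers in $[0,1]$.

Let $\Delta^2$ denote the forward second difference. Uniformly in $d$,
$$\sum_R\frac{|P_R(d)|}R=O(1),\qquad\sum_RR\,|\Delta^2P_R(d)|=O(1).\tag{7}$$
The first sum is dominated by a geometric series over $R\ge d/3$. In the second, each term is $O(1)$ and vanishes unless $R-2\le d\le3R$.

Define $\pi(t)=t$ on $[0,\frac12]$, $\pi(t)=1-\frac12(\frac32-t)^2$ on $[\frac12,\frac32]$, and $\pi(t)=1$ afterwards. Since $1-\pi\le\pi'\le1$, we have $1-e^{-t}\le\pi(t)\le t$. At scale $R$, set
$$\pi_v=\pi(\ell_v/R),\qquad p_v=\pi_v\prod_{u\ne v}(1-\pi_u),\qquad p_0=\prod_u(1-\pi_u).$$
If each group $v$ is selected independently with probability $\pi_v$, then $p_v$ is the probability that only $v$ is selected. In particular $p_0+\sum_vp_v\le1$. Define
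$$A_R(x,y)=R\sum_vp_vP_R(d_v),\qquad A=\frac1J\sum_RA_R.$$
Then $|A|\le3\Lambda^2$, and flipping a bit of $y$ changes $A$ by at most $\ell$.

**Step 2: interactions of $A$.** We first record a summation bound. If $\alpha_R(v)\ge0$ and $\sum_R\alpha_R(v)=O(1)$ uniformly in $v$, then
$$\sum_R\sum_vp_v\,\alpha_R(v)=O(1).\tag{8}$$
Indeed, a group $v_1$ with the largest $\ell_v$ contributes $O(1)$. Put $\ell'=\ell-\ell_{v_1}$. Every other group has $\ell-\ell_v\ge\ell'$, so $p_v\le(\ell_v/R)e^{-\ell'/R}$. These groups together contribute $O(1)\sum_R(\ell'/R)e^{-\ell'/R}=O(1)$.

The function $A_R$ is multilinear in the $\pi_v$. Let a superscript in brackets mean that the listed groups have been emptied. For $u\ne u'$,
$$\frac{\partial A_R}{\partial\pi_u}=R\Big(p_0^{[u]}P_R(d_u)-\sum_vp_v^{[u]}P_R(d_v)\Big),\tag{9}$$
$$\frac{\partial^2A_R}{\partial\pi_u\partial\pi_{u'}}=R\Big(\sum_vp_v^{[u,u']}P_R(d_v)-p_0^{[u,u']}\big(P_R(d_u)+P_R(d_{u'})\big)\Big).\tag{10}$$
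Adding an element of $U_u$ to $x$ raises $\pi_u$ by at most $1/R$. By (9), it changes $A$ by at most $3\Lambda$. There are four kinds of interaction.

- *One bit of $x$ and one of $y$.* The flip in $y$ changes each $P_R(d_v)$ by at most $1$. The weights in (9) sum to at most $1$, so the interaction of each $A_R$ is at most $1$.
- *Two bits of $y$.* For each $v$, the four distances are $d,d+1,d+1,d+2$ for some $d$ independent of $R$. By (7) and (8), the absolute interactions of the $A_R$ sum to $O(1)$.
- *Two bits in different groups.* By (10), (7) and (8), the sum is again $O(1)$. Here (8) is applied with the two groups emptied.
- *Two bits in one group $U_u$.* The second difference of $\pi_u$ is at most $R^{-2}$ in absolute value, and vanishes unless $R/2-2\le\ell_u\le3R/2$. Only $O(1)$ scales qualify, and by (9) each contributes at most $3$.

So $A$ has interactions at most $1$ between $x$ and $y$, and $O(1/J)$ within $x$ and within $y$.

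**Step 3: the hidden term.** For $0\le t\le k$, let
$$\beta(t)=\mu\,\frac{(t-k+r)_+\big((t-k+r)_++1\big)}{r(r+1)}.$$
This function is convex, vanishes for $t\le k-r$, and has $\beta(k)=\mu$. Hence $\beta(t)\le\mu t/k\le kt$. Its first differences lie in $[0,2k]$ and its second differences lie in $[0,2\kappa]$. With $\chi_\ell=\chi(\ell/\Lambda)$, put
$$f(x)=\sum_{v\in\mathcal A}\beta(|x\cap K_v|),\qquad Z(x)=\chi_\ell f(x).$$
Then $0\le f\le k\ell$ and $0\le Z\le3k\Lambda$. Since $\ell(\chi_\ell-\chi_{\ell+1})\le1$, adding an element lowers $Z$ by at most $k$.

For distinct $i,j\notin x$, let $\Delta_i$ and $\Delta_j$ be the differences obtained by adding them. Then
$$\Delta_i\Delta_jZ=\chi_{\ell+2}\Delta_i\Delta_jf+(\chi_{\ell+2}-\chi_{\ell+1})(\Delta_if+\Delta_jf)+(\chi_{\ell+2}-2\chi_{\ell+1}+\chi_\ell)f.$$
The first term lies in $[0,2\kappa]$, because the sets $K_v$ are disjoint. The other two are $O(k/\Lambda)$. All three vanish for $\ell\ge3\Lambda$.

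**Step 4: the loss.** Define
$$W(\ell)=\frac\kappa2\big(D^2-(D-\ell)_+^2\big),\qquad L^K(x,y)=\frac B{100}+G(y)+W(\ell)+A(x,y)+Z(x).$$
Property (c) is immediate. Since $|A|+Z\le4\Lambda^2\le B/100$ and $0\le W\le B/2$, we have $W(\ell)\le L^K\le B$.

The second difference of $W$ lies in $[-\kappa,0]$, and equals $-\kappa$ for $\ell\le3\Lambda$. Choose $J$ so that the errors $O(1/J)$ and $O(k/\Lambda)=O(2^{-J})$ total at most $\theta$. In absolute value, interactions are then at most $\kappa+\theta=1$ within $x$, at most $1/2+\theta\le1$ within $y$, and at most $1$ between $x$ and $y$. Thus $L^K$ belongs to the stated class.

If $\ell+1\le D/2$, adding any element to $x$ raises $L^K$ by at least
$$D/4-3\Lambda-k>\lambda+k+\varepsilon.\tag{11}$$

**Step 5: property (a).** Consider a maximizer of $L^K$ over $\mathcal B_k(\emptyset,y)$. Restoring a flipped bit of $y$ loses at most $\lambda+k$, and by (11) spending that flip on $x$ gains more. An unused flip can also be spent on $x$. So the maximizer has the form $(x,y)$ with $|x|=k$.

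For such $x$ we have $A\le\ell_y$, since only $v=y$ can contribute positively. Equality holds if $x\subseteq U_y$. Also $Z\le(\mu/k)\sum_{v\in\mathcal A}\ell_v$. Under any of the hypotheses of (a), these bounds give
$$A+Z\le k+\mu\mathbf 1[y\in\mathcal A].$$
Equality holds at $x=K_y$ if $y\in\mathcal A$, and at any $k$-subset of $U_y$ otherwise. This proves (a) with $\gamma=B/100+W(k)+k$.

**Step 6: property (b).** For every $\mathcal A$, Step 5 gives $A+Z\le k+\mu$ at the maximizer. Therefore
$$L^K_{\rm adv}(\emptyset,y^0)+\varepsilon\le B/50+kD+k+k^2+\varepsilon<B/20.$$
Since $W(\ell)\ge7B/64$ for $\ell\ge D/4$, every $\varepsilon$-solution $(x,y)$ has $|x|<D/4$.

Suppose $j\in x$, and let $(x',y')$ attain $L^K_{\rm adv}(x\setminus\{j\},y)$. If $j\notin x'$, add $j$ to $x'$. If $j\in x'$, then $(x',y')$ is within distance $k-1$ of $(x,y)$, and we add any new element. In both cases the resulting point lies in $\mathcal B_k(x,y)$. Since $|x'|+1\le D/4+k\le D/2$, its loss exceeds $L^K(x',y')+\varepsilon$ by (11). Thus removing $j$ lowers $L^K_{\rm adv}$ by more than $\varepsilon$, a contradiction.

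**Step 7: property (d).** The passes at $(x,y)$ differ only if $Z$ is nonzero at $x$ or at a neighbor. This requires $\ell\le4\Lambda$ and $|x\cap K_v|\ge k-r$ for some $v$. For such $\ell$, a union bound over $v$ and over the $(k-r)$-subsets of $K_v$ gives probability at most
$$\sum_v\binom kr\Big(\frac{\ell_v}N\Big)^{k-r}\le\binom kr\Big(\frac{4\Lambda}N\Big)^{k-r}\le q.\qquad∎$$

## E Detailed Proofs of the Lower Bounds

Rescale so that $h=1$. We use random instances, so it suffices to bound the success probability of deterministic algorithms. All runs start at a fixed point $(\emptyset,y^0)$. Adding coordinates on which the loss does not depend extends an instance to every larger dimension.

We compare each run on $L^K$ with the *null run* on $L^\emptyset$, whose queries and output do not depend on $\mathcal A$ or $K$. By Lemma D.1(d), two runs of at most $t$ passes coincide with probability at least $1-tq$.

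*Proof of Theorem 5.5.* Put $T_*=B/(\delta(\delta+1))$. If $\delta\le8$, then $B/\delta\le9T_*$. If $\delta>8$, then $8B/\delta^2\le9T_*$. Theorem 5.2, with one extra pass for the final test, gives the upper bound.

For the lower bound, set
$$s=\max\{72,\lceil486\delta\rceil\},\qquad m=\Big\lfloor\frac B{600\,\delta s}\Big\rfloor,\qquad C=(4C_{1/2})^2.$$
Since $s\le486(1+\delta)$, we have $m+1=\Omega(T_*)$. If $m<2$ or $\sqrt B<56C_{1/2}\delta$, then $T_*=O(1)$ and the claim is trivial for small $c$.

Otherwise $\sqrt B\ge C_{1/2}(2k+28\delta)$. Apply Lemma D.1 to the function $G_a$ of Lemma C.1, with
$$\theta=\tfrac12,\qquad r=k-1,\qquad\mu=k,\qquad\lambda=27\delta.$$
The value $\mu=k$ is allowed because $k\ge3$. Choose $a$ uniformly. Independently, let $\mathcal A$ be one of the two parity classes of $\{-1,+1\}^M$, each with probability $1/2$, and choose the $K_v$ uniformly. Take $N\ge\sqrt B$ so large that $mq<1/18$.

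Consider an algorithm with at most $m/2-1$ passes, and let $(x,y)$ be the output of its null run. By Lemma D.1(c), this run can be simulated with the same number of passes to $G_a$. So $y=a$ with probability at most $1/9$. Also, $y\notin\mathcal A$ with probability $1/2$. With probability greater than
$$1-\tfrac19-\tfrac12-\tfrac1{18}=\tfrac13,$$
the true run therefore outputs a point with $y\ne a$ and $y\in\mathcal A$.

Such a point is not an $\varepsilon$-solution. If $x\ne\emptyset$, this follows from Lemma D.1(b). If $x=\emptyset$, some flip of $y$ lowers $G_a$ by more than $\delta$, and every flip of $y$ leaves $\mathcal A$. By Lemma D.1(a), that flip lowers $L^K_{\rm adv}$ by more than $\delta+k=\varepsilon$. Hence $Q(\varepsilon)>m/2-1$, which proves part 1.

If $\varepsilon\le k$, an $\varepsilon$-solution is a $(k+\delta)$-solution for every $\delta>0$. Letting $\delta\to0$ proves part 2. ∎

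*Proof of Theorem 5.6(2).* Choose $\theta\in(0,1/2]$ with $\varepsilon<(1-\theta)r(r+1)$, taking $\theta=1/2$ when possible. Put $\mu=\min\{k,(1-\theta)r(r+1)\}>\varepsilon$. For $B\ge(2C_\theta k)^2$ and large $n$, apply Lemma D.1 with $M=1$, $G=0$ and $N=\lfloor(n-1)/2\rfloor$. Let $\mathcal A$ be a uniformly random singleton, and choose $K$ uniformly.

By (a) and (b), an $\varepsilon$-solution must have $y\notin\mathcal A$. The null run achieves this with probability $1/2$. An algorithm with $t$ passes thus succeeds with probability at most $1/2+tq$, so $t\ge1/(6q)=\Omega(n^{k-r})$. ∎

*Proof of Theorem 5.1(2).* Choose $\theta\in(0,1/2]$ with $\mu:=(1-\theta)r(r+1)>E$. Apply Lemma D.1 with $M=1$, $G=0$, $\varepsilon=0$, $N=\lfloor(n-1)/2\rfloor$, $\mathcal A=\{-1,+1\}$ and uniform $K$. By (a), the maximum over $\mathcal B_k(\emptyset,y^0)$ is $\gamma+\mu$ for $L^K$ and $\gamma$ for $L^\emptyset$.

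A successful output is therefore a point where the two losses differ. Counting the output as one more query, an algorithm with $t$ passes succeeds with probability at most $(t+1)q$. Hence $t=\Omega(n^{k-r})$. ∎

## F Limitations and Future Work

**Scope of the guarantees.** Algorithm 1 needs a known upper bound on the interactions. It decreases $L$ at every step, but we do not claim that it decreases $L_{\rm adv}$ at every step. The results concern worst-case optimization cost and say nothing about the generalization benefits of the adversarial probe.

**Remaining gaps.** Theorem 5.5 assumes $k\ge3$ and $B\ge Ck^2h$ with a large constant $C$. Its hard instances have dimension exponential in $B/\delta$, and we do not know whether polynomial dimension suffices for all $\delta$. The exponents in Theorem 5.6 differ by one, or by two when $\varepsilon/h$ is a product of consecutive integers.
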